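\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\F}{_{\mathrm{F}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\eps}{\epsilon}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\bW}{\mathbf{W}}
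\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\one}{\mathbf{1}}
\newcommand{\bDelta}{\bm{\Delta}}

\title{\bf A Short Proof of Optimal Posterior Contraction\\ for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Xie and Xu that the posterior distribution of the latent positions in a random dot product graph contracts at the minimax rate. The Cauchy--Schwarz inequality reduces the theorem to one spectral-norm test, one chi-square computation and one Gaussian integral. No preliminary contraction rate, local entropy bound, decomposition into shells or eigenvector perturbation theory is needed. The resulting bound is non-asymptotic and has explicit constants. The squared radius depends logarithmically on the distance of the edge probabilities from $0$ and $1$, and a separate example shows that some dependence on this distance is unavoidable.
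\end{abstract}

\noindent\textbf{Keywords:} Latent positions; Minimax rate; Posterior contraction; Posterior spectral embedding.

\section{Introduction}

Network data often record which pairs of vertices are linked and little else. Latent position models \citep{hoff} explain the links by attaching an unobserved vector to every vertex. In the \emph{random dot product graph} \citep{young}, two vertices are joined with probability equal to the inner product of their vectors. The mean of the adjacency matrix then has low rank, and most of the theory of the model concerns spectral estimators; see \citet{sussman} and the survey of \citet{athreya}.

The authors of \citet{xie} studied the posterior distribution under the exact Bernoulli likelihood, which they named the \emph{posterior spectral embedding}. Their main theorem says that it contracts at rate $1/n$ in average squared error, matching their minimax lower bound. The proof has two rounds. The first combines a covering of the parameter space with the local tests of \citet{pb} and obtains the rate up to a logarithm. The second restricts to the resulting neighborhood, bounds its local entropy by a six-term matrix decomposition and the Davis--Kahan theorem, and sums over shells as in \citet{gv}. The later Bayesian analyses known to us change the likelihood. \citet{wu} use a surrogate likelihood, and \citet{loyal} uses a least-squares Gibbs posterior, with a logarithmic factor in the rate. We know of no other proof of the original theorem.

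In this paper we prove the theorem in one round. We bound the expected posterior mass in terms of the mean of the numerator in Bayes' formula, taken on a single good event, and the mean of the reciprocal of the denominator. The first is bounded by a Gaussian integral, which contributes $n^{-nd/2}$. The second contributes $n^{nd/2}$. These factors cancel, so no logarithm appears. Apart from elementary inequalities, the only results quoted are Hoeffding's inequality and the usual net of the unit sphere.

The ingredients have precedents, and our contribution is to combine them so that localization becomes unnecessary. Treating the numerator by tests and the denominator by prior mass goes back to \citet{schwartz}, and \citet{ggv} remove logarithms by comparing prior masses. Tests built from the concentration of an estimator appear in \citet{gine} and, for matrices, in \citet{pati} and \citet{gao}. Square roots of posterior masses are used by \citet{walker}, and divergences of chi-square type control the denominator in \citet{shen} and \citet{jiang}. Our one matrix inequality is a version of Lemma 5.4 of \citet{tu}, and we prove it in full.

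Section \ref{sec:prelim} describes the model and states the theorem of Xie and Xu. Section \ref{sec:main} deduces it from a finite-sample bound, and Section \ref{sec:disc} discusses the constants. The complete proof occupies Sections \ref{sec:matrix} and \ref{sec:proof} of the supplementary material below. Section \ref{sec:example} contains an example that the proof does not use.

\medskip
\noindent\textbf{Notations:} For matrices, $\|\cdot\|_2$ and $\|\cdot\|\F$ are the spectral and Frobenius norms, and $\langle\bA,\bB\rangle=\mathrm{tr}(\bA\T\bB)$. Singular values $\sigma_k(\cdot)$ and eigenvalues $\lambda_k(\cdot)$ are listed in decreasing order. The orthogonal group is $\mathbb{O}(d)$, and $\vol$ is Lebesgue measure. The standard basis vectors are $\be_k$, and $\one$ is their sum. Inequalities between vectors are coordinatewise.

\section{Preliminaries}
\label{sec:prelim}

Latent positions belong to the convex set $\cX=\{\bx\in\mathbb{R}^d:\|\bx\|_2\le1,\ \bx\ge0\}$. For $\bX=[\bx_1,\ldots,\bx_n]\T\in\cX^n$, put $\bP=[p_{ij}]=\bX\bX\T$. We write $\bY\sim\mathrm{RDPG}(\bX)$ when $\bY=[y_{ij}]$ is symmetric with independent entries $y_{ij}\sim\mathrm{Bernoulli}(p_{ij})$, $i\le j$, and we call this law $\prob_{\bX}$. The true parameter is $\bX_0\in\cX^n$, and $\bP_0=[p_{0ij}]$, $\prob_0$ and $\E_0$ refer to it.

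Under the prior $\Pi$, the rows of $\bX$ are independent with a density $\pi_{\bx}$ on $\cX$ satisfying $0<a\le\pi_{\bx}\le b<\infty$. The posterior is
\[
\Pi(\cA\mid\bY)=\frac{N_n(\cA)}{D_n},\qquad
N_n(\cA)=\int_{\cA}L(\bX)\,\Pi(\dd\bX),\qquad D_n=N_n(\cX^n),
\]
where
\[
L(\bX)=\prod_{i\le j}\Big(\frac{p_{ij}}{p_{0ij}}\Big)^{y_{ij}}\Big(\frac{1-p_{ij}}{1-p_{0ij}}\Big)^{1-y_{ij}}.
\]
The likelihood determines $\bX$ only up to an orthogonal transformation, so we measure error by
\[
r(\bX)=\|\bX\bX\T-\bX_0\bX_0\T\|\F
\qquad\text{and}\qquad
\rho(\bX)=\inf_{\bW\in\mathbb{O}(d)}\|\bX-\bX_0\bW\|\F .
\]

\begin{theorem}[\citealp{xie}, Theorem 3]
\label{thm:xx}
Fix $d$ and $\delta\in(0,1/2)$. Let $\bY\sim\mathrm{RDPG}(\bX_0)$, where $\delta\le p_{0ij}\le1-\delta$ for all $i,j$, and $\bX_0\T\bX_0/n$ converges to a positive definite matrix $\bDelta$. Then there are constants $M_1,M_2$, determined by $\bDelta$, $\pi_{\bx}$ and the fixed $d$ and $\delta$, such that for all large $n$,
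\[
\E_0\Pi\Big(\frac{r(\bX)}{n}>\frac{M_1}{\sqrt n}\Bigm|\bY\Big)\le8e^{-nd/2},
\qquad
\E_0\Pi\Big(\frac{\rho(\bX)^2}{n}>\frac{M_2}{n}\Bigm|\bY\Big)\le8e^{-nd/2}.
\]
\end{theorem}

\begin{remark}[The constants]
The original statement also fixes $d$ and $\delta$, but names only $\bDelta$ and $\pi_{\bx}$ when describing $M_1$ and $M_2$. The constants in its proof depend on $d$ and $\delta$ as well, through the term $d\log\delta$ in the lower bound for $D_n$. Proposition \ref{prop:delta} below shows that the theorem must be read in this way.
\end{remark}

\section{A Finite-sample Bound for the Posterior Spectral Embedding}
\label{sec:main}

We prove the following bound, which holds at every radius. Its proof is in Section \ref{sec:proof}.

\begin{theorem}
\label{thm:main}
Let $n>d$ and $\bY\sim\mathrm{RDPG}(\bX_0)$. Suppose that $\sigma_d^2(\bX_0)\ge\lambda n$ for some $\lambda>0$, and that $\delta\le p_{0ij}\le1-\delta$ for all $i,j$ and some $\delta\in(0,1/2)$. Put
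\[
K=\frac{eb}{a\,\vol(\cX)}\Big(\frac{256\pi}{\lambda\delta}\Big)^{d/2}.
\]
Then for every $R>0$,
\begin{equation}
\label{eq:main}
\E_0\Pi\{r(\bX)>R\mid\bY\}\le 2\cdot9^n e^{-R^2/(32d)}+n^{d^2/2}K^{n/2}e^{-R^2/16}.
\end{equation}
The same bound holds for $\E_0\Pi\{\rho(\bX)^2>2R^2/(\lambda n)\mid\bY\}$.
\end{theorem}

Theorem \ref{thm:xx} follows by substitution. Note that $\lambda\le1$, because $\|\bX_0\|\F^2\le n$, and hence $K\ge1$. For large $n$ we may take
\[
\lambda=\lambda_d(\bDelta)/2,\qquad M_1^2=128d^2+8\log K,\qquad M_2=2M_1^2/\lambda,\qquad R=M_1\sqrt n .
\]
The right side of \eqref{eq:main} is then at most
\[
2\cdot9^ne^{-4nd}+n^{d^2/2}e^{-8nd^2}\le3e^{-nd}\le8e^{-nd/2}.
\]

\begin{remark}[Point estimation]
The risk bound in Theorem 4 of \citet{xie} also follows. Let $\widetilde\bP$ be the posterior mean of $\bP$, and let $\widehat\bX\widehat\bX\T$ be its best rank-$d$ approximation in Frobenius norm, so that $r(\widehat\bX)\le2\|\widetilde\bP-\bP_0\|\F$. Since $r\le n$ on $\cX^n$, Jensen's inequality gives $\E_0\|\widetilde\bP-\bP_0\|\F^2\le M_1^2n+3n^2e^{-nd}$. Lemma \ref{lem:procrustes} then gives $\E_0\{\rho(\widehat\bX)^2/n\}=O(1/n)$.
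\end{remark}

\section{Discussion}
\label{sec:disc}

The proof uses the prior only through the bounds $a^n$ and $b^n$ on its joint density, so the rows need not be independent. The true positions may lie on the boundary of $\cX$, because the denominator is bounded on a shrunken copy of $\cX^n$. The margin $\delta$ enters only in that step, and contributes $4d\log(1/\delta)$ to $M_1^2$. No proof can remove it from the constants.

\begin{proposition}
\label{prop:delta}
Let $d=6$ and let $\pi_{\bx}$ be uniform. There is a positive definite $\bDelta$ with the following property. For every $M>0$ there are $\delta\in(0,1/2)$ and a sequence $\bX_0\in\cX^n$, satisfying the hypotheses of Theorem \ref{thm:xx} with this $\bDelta$ and $\delta$, such that $\E_0\Pi\{\rho(\bX)^2\le M\mid\bY\}\to0$.
\end{proposition}

Thus $M_2$ must depend on $\delta$, and by Lemma \ref{lem:procrustes} so must $M_1$. The cause is that $\cX$ is not rotation invariant. The posterior may misplace a few vertices in order to move all the others to an orientation with more prior volume. We have not tried to optimize the dependence of the constants on $d$.

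\clearpage
\begin{center}
{\Large\bf Supplementary Material}
\end{center}
\appendix

\section{A matrix inequality}
\label{sec:matrix}

The following inequality is Lemma 5.4 of \citet{tu} with a weaker constant. It holds whether or not $\bX$ is close to $\bX_0$.

\begin{lemma}
\label{lem:procrustes}
For every $\bX\in\mathbb{R}^{n\times d}$, we have $\sigma_d^2(\bX_0)\,\rho(\bX)^2\le2\,r(\bX)^2$.
\end{lemma}

\begin{proof}
By the polar decomposition of $\bX_0\T\bX$, there is $\bW\in\mathbb{O}(d)$ such that, with $\bZ=\bX_0\bW$, the matrix $\bZ\T\bX$ is symmetric and positive semidefinite. Put $\bS=\bX+\bZ$ and $\bH=\bX-\bZ$. Then $\bS\T\bH=\bX\T\bX-\bZ\T\bZ$ is symmetric, and $\bS\T\bS\succeq\bZ\T\bZ\succeq\sigma_d^2(\bX_0)\bI$. Therefore
\[
4r(\bX)^2=\|\bS\bH\T+\bH\bS\T\|\F^2
=2\|\bS\bH\T\|\F^2+2\|\bS\T\bH\|\F^2
\ge2\sigma_d^2(\bX_0)\|\bH\|\F^2 .\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:main}}
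\label{sec:proof}

Assume the hypotheses of Theorem \ref{thm:main}. Let $\cA\subset\cX^n$ be measurable and let $\cG$ be an event determined by $\bY$. A probability is at most its square root, so $\Pi(\cA\mid\bY)\le 1_{\cG^c}+\{1_{\cG}N_n(\cA)/D_n\}^{1/2}$. Since $\E_0\{1_{\cG}L(\bX)\}=\prob_{\bX}(\cG)$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:cs}
\E_0\Pi(\cA\mid\bY)\le\prob_0(\cG^c)+\Big\{\E_0(D_n^{-1})\int_{\cA}\prob_{\bX}(\cG)\,\Pi(\dd\bX)\Big\}^{1/2}.
\end{equation}
The next three lemmas bound the terms on the right.

\subsection{The reciprocal of the denominator}

\begin{lemma}
\label{lem:den}
We have $\E_0(D_n^{-1})\le[e/\{a\,\vol(\cX)\}]^n(16n/\delta)^{nd/2}$.
\end{lemma}

\begin{proof}
Let $\cB$ be any set of positive prior mass on which every $p_{ij}$ lies in $(0,1)$. By Jensen's inequality, $D_n^{-1}\le N_n(\cB)^{-1}\le\Pi(\cB)^{-2}\int_{\cB}L^{-1}\,\dd\Pi$. By independence, $\E_0\{L(\bX)^{-1}\}$ is the product over $i\le j$ of
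\[
\frac{p_{0ij}^2}{p_{ij}}+\frac{(1-p_{0ij})^2}{1-p_{ij}}=1+\frac{(p_{ij}-p_{0ij})^2}{p_{ij}(1-p_{ij})}.
\]
Hence
\begin{equation}
\label{eq:chi}
\E_0(D_n^{-1})\le\frac1{\Pi(\cB)}\sup_{\bX\in\cB}\exp\Big\{\sum_{i\le j}\frac{(p_{ij}-p_{0ij})^2}{p_{ij}(1-p_{ij})}\Big\}.
\end{equation}

Take $\cB=(1-t)\bX_0+t\cX^n$ with $t=\sqrt{\delta/(16n)}$. By convexity $\cB\subset\cX^n$, so $\Pi(\cB)\ge\{a\,\vol(\cX)\,t^d\}^n$. For $\bX\in\cB$, expanding $\bx_i\T\bx_j$ shows that $p_{ij}$ is a convex combination of $p_{0ij}$ and a number in $[0,1]$, with weight $(1-t)^2\ge1-2t\ge1/2$ on $p_{0ij}$. Thus $|p_{ij}-p_{0ij}|\le2t$ and, by concavity, $p_{ij}(1-p_{ij})\ge p_{0ij}(1-p_{0ij})/2\ge\delta/4$. Each summand in \eqref{eq:chi} is at most $16t^2/\delta=1/n$, so the sum is at most $n$.
\end{proof}

\subsection{A single test}

\begin{lemma}
\label{lem:test}
The event $\cG=\{\|\bY-\bP_0\|_2\le R/\sqrt{8d}\}$ satisfies $\prob_0(\cG^c)\le2\cdot9^ne^{-R^2/(32d)}$. Moreover, $\prob_{\bX}(\cG)\le e^{-r(\bX)^2/4}$ for all $\bX\in\cX^n$ with $r(\bX)>R$.
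\end{lemma}

\begin{proof}
Hoeffding's inequality \citep{hoeffding} says that a sum of independent variables, with ranges of lengths $c_k$, exceeds its mean by $s>0$ or more with probability at most $\exp(-2s^2/\sum_kc_k^2)$. For symmetric $\bA\ne0$, the sum $\langle\bY,\bA\rangle=\sum_iA_{ii}y_{ii}+2\sum_{i<j}A_{ij}y_{ij}$ has $\sum_kc_k^2\le2\|\bA\|\F^2$. So for every $\bX\in\cX^n$,
\begin{equation}
\label{eq:hoeffding}
\prob_{\bX}(\langle\bY-\bP,\bA\rangle\ge s)\le\exp(-s^2/\|\bA\|\F^2).
\end{equation}
The unit sphere of $\mathbb{R}^n$ has a $1/4$-net of at most $9^n$ points, and every symmetric $\bE$ satisfies $\|\bE\|_2\le2\max_{\bu}|\bu\T\bE\bu|$, with $\bu$ ranging over this net \citep[Lemmas 5.2 and 5.4]{vershynin}. The first claim follows from \eqref{eq:hoeffding} with $\bX=\bX_0$, $\bA=\pm\bu\bu\T$ and $s=R/\sqrt{32d}$, and a union bound.

Now let $r=r(\bX)>R$. The matrix $\bA=\bP_0-\bP$ has rank at most $2d$, so its singular values sum to at most $\sqrt{2d}\,r$. On $\cG$, therefore,
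\[
\langle\bY-\bP,\bA\rangle=r^2+\langle\bY-\bP_0,\bA\rangle\ge r^2-\frac{R}{\sqrt{8d}}\sqrt{2d}\,r\ge\frac{r^2}2 .
\]
Apply \eqref{eq:hoeffding} with $s=r^2/2$.
\end{proof}

\subsection{A Gaussian integral}

\begin{lemma}
\label{lem:gauss}
We have $\int e^{-r(\bX)^2/8}\,\Pi(\dd\bX)\le n^{d^2}b^n\{16\pi/(\lambda n)\}^{nd/2}$.
\end{lemma}

\begin{proof}
Choose $[\bU,\bU_\perp]\in\mathbb{O}(n)$ so that the $d$ columns of $\bU$ span the column space of $\bX_0$. Use the orthonormal coordinates $\bA=\bU\T\bX\in\mathbb{R}^{d\times d}$ and $\bB=\bU_\perp\T\bX\in\mathbb{R}^{(n-d)\times d}$. For $\bX\in\cX^n$, the entries of $\bA$ lie in $[-\sqrt n,\sqrt n]$. For every $\bW$ we have $\bB=\bU_\perp\T(\bX-\bX_0\bW)$, so $\|\bB\|\F^2\le\rho(\bX)^2\le2r(\bX)^2/(\lambda n)$ by Lemma \ref{lem:procrustes}. The integral is therefore at most
\[
b^n(2\sqrt n)^{d^2}\int e^{-\lambda n\|\bB\|\F^2/16}\,\dd\bB
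=b^n(2\sqrt n)^{d^2}\Big(\frac{16\pi}{\lambda n}\Big)^{(n-d)d/2}
\le n^{d^2}b^n\Big(\frac{16\pi}{\lambda n}\Big)^{nd/2},
\]
where the last step uses $\lambda\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cA=\{\bX\in\cX^n:r(\bX)>R\}$, and take $\cG$ from Lemma \ref{lem:test}. On $\cA$ we have $\prob_{\bX}(\cG)\le e^{-R^2/8}e^{-r(\bX)^2/8}$. Multiplying the bounds of Lemmas \ref{lem:den} and \ref{lem:gauss} gives
\[
\E_0(D_n^{-1})\int_{\cA}\prob_{\bX}(\cG)\,\Pi(\dd\bX)\le n^{d^2}K^ne^{-R^2/8}.
\]
Now \eqref{eq:cs} yields \eqref{eq:main}. The claim about $\rho$ follows from Lemma \ref{lem:procrustes}. This proves Theorem \ref{thm:main}, and with it Theorem \ref{thm:xx}.
\end{proof}

\section{Proof for Section \ref{sec:disc}}
\label{sec:example}

\begin{proof}[Proof of Proposition \ref{prop:delta}]
Fix $M$. The positive constants $c,C$ below may change from line to line and may depend on $M$, but not on $\eps$ or $n$. All estimates hold for small $\eps>0$ and for $n$ large in terms of $\eps$ and $M$.

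An orthogonal matrix with nonnegative entries is a permutation matrix. By compactness, there is an absolute $\eta\in(0,1/2)$ such that every $\bW\in\mathbb{O}(6)$ with entries at least $-6\eta$ lies within Frobenius distance $1/22$ of a permutation matrix.

\medskip\noindent\textbf{Step 1: Construction.} The rows of $\bX_0$ are as follows.
\begin{itemize}
\item Vertices in a set $U$ have position $\bu=(1,1,0,0,\eps,\eps)\T/3$, and vertices in a set $V$ have position $\bv=(0,0,1,1,\eps,\eps)\T/3$. Here $|U|/n\to0.95$ and $|V|/n\to0.01$.
\item Each of the six \emph{anchors} $(\be_k+\eta\one)/3$ occurs $\lceil M/\eta^2\rceil$ times.
\item The other vertices are divided, in asymptotically equal numbers, among the $60$ \emph{face points} $(\one-\be_k\pm\be_l/4)/3$, $k\ne l$, and six points $\bw_1,\ldots,\bw_6$.
\end{itemize}
The points $\bw_k$ serve to keep $\bDelta$ fixed. Put $\bw_k^0=(\one-\be_k/2)/3$ and $\bS_0=\sum_k\bw_k^0(\bw_k^0)\T$, which is positive definite. Let $\bDelta$ be the limit of $\bX_0\T\bX_0/n$ when $\eps=0$ and $\bw_k=\bw_k^0$. It is positive definite and does not depend on $M$. For $\eps>0$, the limit is again $\bDelta$ provided that $\sum_k\bw_k\bw_k\T$ equals a certain symmetric matrix $\bS_\eps=\bS_0+O(\eps)$. We therefore take $\bw_k=\bS_\eps^{1/2}\bS_0^{-1/2}\bw_k^0$. All rows lie in $\cX$. The edge probability between $U$ and $V$ is $\delta=2\eps^2/9$, and all other edge probabilities lie in $[c,1-c]$.

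\medskip\noindent\textbf{Step 2: The orientation is rigid.} Suppose that $\bX\in\cX^n$ and $\sum_i\|\bx_i-\bW\bx_{0i}\|_2^2\le M$ for some $\bW\in\mathbb{O}(6)$. If a row $\mathbf z$ occurs $m$ times in $\bX_0$, then $\bW\mathbf z\ge-\sqrt{M/m}\,\one$. Applied to the anchors, this shows that every entry of $\bW$ is at least $-3\eta-\sqrt6\,\eta\ge-6\eta$. After permuting the columns of $\bX$, we may thus assume that $\bE=\bW-\bI$ has $\|\bE\|\F\le1/22$. Applied to the $k$th coordinate of the face points, the same bound gives
\[
|E_{kl}|\le4\sum_{j\ne k}E_{kj}+C/\sqrt n\qquad(k\ne l).
\]
The identity $\bE+\bE\T=-\bE\T\bE$ gives $\sum_k|E_{kk}|=-\mathrm{tr}\,\bE=\|\bE\|\F^2/2$ and $\one\T\bE\one\le0$. So the off-diagonal entries of $\bE$ sum to at most $\|\bE\|\F^2/2$. Summing the display over all pairs $k\ne l$, we get
\[
\|\bE\|\F\le\sum_{k,l}|E_{kl}|\le11\|\bE\|\F^2+C/\sqrt n .
\]
Hence $\|\bE\|\F\le C/\sqrt n$, and $\bX$ lies in $\cA=\{\bX\in\cX^n:\|\bX-\bX_0\|\F\le C\}$. The posterior is invariant under column permutations, so $\Pi\{\rho(\bX)^2\le M\mid\bY\}\le6!\,\Pi(\cA\mid\bY)$. We bound the latter using \eqref{eq:cs}.

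\medskip\noindent\textbf{Step 3: The numerator.} Let $T$ count the edges between $U$ and $V$. Put $\tau=\eps^{3/4}$ and $\cG=\{T\le|U||V|(\delta+\tau/\sqrt n)\}$. Chebyshev's inequality gives $\prob_0(\cG^c)\to0$.

For $\bX\in\cA$, the averages $\bar\bx_U$ and $\bar\bx_V$ of the rows over $U$ and $V$ are within $C/\sqrt n$ of $\bu$ and $\bv$. Under $\prob_{\bX}$, the count $T$ has mean $\mu=|U||V|\,\bar\bx_U\T\bar\bx_V\le|U||V|\eps^2$. If $\bar\bx_U\T\bar\bx_V>\delta+2\tau/\sqrt n$, the Chernoff bound $\prob_{\bX}(T\le\mu-s)\le e^{-s^2/(2\mu)}$ gives $\prob_{\bX}(\cG)\le e^{-cn/\sqrt\eps}\le\eps^{1.4n}$. Otherwise, since all coordinates are nonnegative,
\[
\delta+\frac{2\tau}{\sqrt n}\ge\bar\bx_U\T\bar\bx_V\ge\frac{\bar x_{U3}+\bar x_{U4}}4+2\Big(\frac\eps3-\frac C{\sqrt n}\Big)^2 .
\]
In this case the $m=2|U|$ coordinates $x_{i3},x_{i4}$, $i\in U$, sum to at most $C\tau\sqrt n$. They lie in a simplex of volume $(C\tau\sqrt n)^m/m!\le C^n(\tau/\sqrt n)^m$, and $\tau^m=\eps^{1.5|U|}\le\eps^{1.4n}$.

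A ball of bounded radius in dimension $k\in[4n,6n]$ has volume at most $C^nn^{-k/2}$. We apply this to all coordinates in the first case, and to the remaining $6n-m$ coordinates in the second, to obtain
\[
\int_{\cA}\prob_{\bX}(\cG)\,\Pi(\dd\bX)\le C^nn^{-3n}\eps^{1.4n}.
\]

\medskip\noindent\textbf{Step 4: The denominator.} We first find $\bQ\in\mathbb{O}(6)$ that maps every non-anchor row into the interior of $\cX$. Let $\mathbf g=(1,-1,1,-1,1,-1)\T$. The reflection $\bQ_0=\bI-\mathbf g\mathbf g\T/3$ fixes $\bu$, $\bv$ and $\one$, and its entries have absolute value at most $2/3$. It therefore maps the face points and the $\bw_k$ to vectors with all coordinates at least $1/18$.

Put $\mathbf f=\be_1+\cdots+\be_4$ and $\mathbf f'=\be_5+\be_6$. Let $\bQ_1=\bI+O(\eps)$ be the rotation in their span that moves $\bu+\bv=(\mathbf f+2\eps\mathbf f')/3$ halfway in angle toward $\mathbf f$. It fixes $\bu-\bv$ and maps $\bu+\bv$ to $(\alpha\mathbf f+\beta\mathbf f')/3$ with $\alpha>1$ and $\beta>0$. So $\bQ_1\bu$ and $\bQ_1\bv$ have positive coordinates, and $\bQ=\bQ_1\bQ_0$ is as required.

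Let $\cB$ consist of the matrices whose anchor rows lie in $[1/4,1/3]^6$ and whose other rows are $\bx_i=\bQ\bx_{0i}+\bh_i$, where
\[
\|\bh_i\|_2\le\frac1{\sqrt n},\quad|\bh_i\T\bQ\bv|\le\frac\eps{\sqrt n}\quad(i\in U),
\qquad\qquad
\|\bh_i\|_2\le\frac\eps{\sqrt n}\quad(i\notin U).
\]
Then $\cB\subset\cX^n$ and $\Pi(\cB)\ge c^nn^{-3n}\eps^{|U|+6(n-|U|)}\ge c^nn^{-3n}\eps^{1.3n}$.

Consider the summands in \eqref{eq:chi} for $\bX\in\cB$. For $i\in U$ and $j\in V$, we have $|p_{ij}-\delta|=|\bh_i\T\bQ\bv+\bx_i\T\bh_j|\le2\eps/\sqrt n$, so the summand is at most $C/n$. All other pairs have $p_{ij}\in[c,1-c]$. Their summands are at most $C/n$, except for the at most $Cn$ pairs containing an anchor, whose summands are at most $C$. Thus $\E_0(D_n^{-1})\le C^nn^{3n}\eps^{-1.3n}$.

By \eqref{eq:cs}, $\E_0\Pi(\cA\mid\bY)\le o(1)+(C\eps^{0.1})^{n/2}$. This tends to zero once $\eps$ is fixed small enough.
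\end{proof}

\end{document}
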